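# The Price of Betting: A Tight 4/3 Power Law for Certifying Policy Improvement from Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential certificates that a new policy beats a known logging policy are usually built by betting on each logged episode. On a fixed instance, betting is optimal to first order as the error probability tends to zero. We determine how much it can lose at a fixed error probability, when the outcome tree may be far larger than the log. If some sound certifier needs $n$ expected episodes and the tree has at most $e^D$ leaves, then the worst-case cost of the best betting certifier is, up to logarithmic factors,

$$\min\{n^2,\ n^{4/3}D^{2/3}\}.$$

The lower bound holds with one action step and importance weights at most 2. It covers every predictably learned control variate, and its simplest case is a trial in which matched pairs beat every bettor by a polynomial factor. The upper bound holds on every history-dependent tree: each sound certifier can be replaced by one betting certifier that meets the bound on all instances simultaneously. The same law gives the price of remaining valid when the environment drifts.

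**Keywords:** off-policy evaluation, sequential testing, testing by betting, sample complexity, nonstationarity

## 1 Introduction

A team has found an action that saves $\gamma$ per episode. Before deploying it, the team must certify from a randomized log that it does not lower the success rate by $\gamma$ or more. The log covers many strata, each with its own unknown baseline, and most strata appear at most once. A standard approach is to learn the baselines online, use them as control variates, and bet on the corrected advantage.

Wang (2026) gives a strong justification for this approach. On every logged tree there is an exponent $K^\star(P)$ such that sound certifiers need at least $\log(1/\delta)/K^\star(P)$ expected episodes, and a plug-in bettor attains this rate as $\delta\to0$. In that limit the tree is fixed, so the bettor eventually learns it. In deployment $\delta$ is fixed and the tree may never be learned. The question behind that paper, what the best certifier looks like, therefore has a second half: *at a fixed confidence level, how much faster than every bettor can a sound certifier be?*

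It can be polynomially faster. In the example, one can compare outcomes within the few strata that appear twice. A fixed environment cannot know which strata these will be, so they audit all the others. A bettor cannot use this argument. Its bets must remain fair against an environment that watches the log and misbehaves only in strata not yet seen.

Our main result is that the resulting gap obeys a sharp law: $n$ episodes become $\min\{n^2,n^{4/3}D^{2/3}\}$, where $D$ is the description length of an episode.

The exponent comes from the following count. Betting fails after $N$ episodes only if the predictive law of the next episode is within Hellinger distance about $N^{-1/2}$ of the null. Moving that far alters about $n/\sqrt N$ of the $n$ episodes read by the faster certifier. Its response to every possible choice of these episodes can be estimated from about $Dn/\sqrt N$ batches of size $n$. Once $N\gtrsim n^2D/\sqrt N$, the bettor knows everything the certifier could use to notice the move.

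**Contributions.**

1. We construct instances that a test certifies in $n$ episodes, while every betting certifier needs $\Omega(\min\{n^2,n^{4/3}D^{2/3}\})$ (Theorem 4.1). At the quadratic end, the test is within a constant factor of the instance-wise bound $\log(1/\delta)/K^\star$.
2. We prove the matching upper bound for every tree and every certifier (Theorem 4.2). It has no further dependence on the horizon, the rewards or the importance weights.
3. The main tool is a restart kernel (Lemma 6.2). It transfers a perturbation of the predictive law to the unknown true environment, preserves the logger, and changes few episodes however long they are.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the theorems, Sections 5 and 6 explain them, and Section 7 concludes. Full proofs are in the appendix.

## 2 Related work

**Off-policy certification.** We use the model and the superhedging recursion of Wang (2026). Betting confidence sequences for off-policy values were developed by Karampatziakis et al. (2021) and Waudby-Smith et al. (2024). Our results do not conflict with Wang's optimality theorem, whose remainder depends on the tree.

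**Supermartingales and general tests.** Ramdas et al. (2022) show that test supermartingales remain valid on the fork-convex hull of the null, which makes them powerless for testing exchangeability. Our lower bound uses this principle. Clerico (2024) shows that coin betting is a complete class for a conditional mean but not for an i.i.d. mean. For compact convex nulls, no loss appears in first-order exponents (Brandão et al., 2020; Ram and Ramdas, 2026). We identify the finite-sample loss for the convex null of a logged tree.

**Adaptive adversaries.** Blanc et al. (2022) and Blanc and Valiant (2024) compare adversaries who corrupt a distribution with adversaries who corrupt a sample. The general simulation in the latter paper uses $O(n^4D^2)$ samples. Canonne et al. (2023) prove a separation for robust Gaussian mean testing, which also has exponent $4/3$ in one regime. Those results concern corruption budgets and give neither of our bounds. Our union bound over inserted episodes is in the spirit of the treatment of additive corruption by Blanc et al. (2022).

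**Borrowed tools.** The symmetric matrices of Section 5 come from the key distribution scheme of Blom (1984), and the pairwise checks from verifiable secret sharing (Ben-Or et al., 1988). The upper bound uses minimax duality for tests (Kraft, 1955), the Hellinger process (Jacod and Shiryaev, 2003), the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012), and backward induction for upper prices (Shafer and Vovk, 2019).

## 3 Setting

**Logged trees.** An episode is a path in a finite tree with leaf set $\mathcal J$. At an environment node $h$, the environment draws an outcome $o$. At an action node, a known logger draws $a$ with probability $\mu(a\mid h)>0$. The children are written $ho$ and $ha$, and $g\preceq h$ means that $g$ lies on the path to $h$. Throughout, $D\ge\max\{1,\log|\mathcal J|\}$.

Let $R$ be the reward, $W$ the importance weight of the target policy $\pi$, and $X=(W-1)R$. For a law $p$ on $\mathcal J$, let $p(h)$ be the probability of reaching $h$. The logged laws and the null laws are

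$$\mathcal Q=\{p:\ p(ha)=\mu(a\mid h)p(h)\text{ at all action nodes}\},\qquad \mathcal Q_0=\{q\in\mathcal Q:\ \mathbb E_qX\le0\}.$$

Both sets are convex and compact. We assume $\mathcal Q_0\ne\emptyset$. The episodes $j_1,j_2,\dots$ are i.i.d. from an unknown $P\in\mathcal Q$, and $S_t=(j_1,\dots,j_t)$.

**Certifiers.** A certifier is a possibly randomized stopping time $\tau\ge1$. It is *$\delta$-sound* if $q^{\otimes\infty}(\tau<\infty)\le\delta$ for all $q\in\mathcal Q_0$.

**Definition 3.1 (Betting).** A *bet* is a function $Y:\mathcal J\to[0,\infty)$ with $\mathbb E_qY\le1$ for all $q\in\mathcal Q_0$. A *wealth process* is a product $M_t=\prod_{s\le t}Y_s(j_s)$ in which each bet $Y_s$ is chosen before $j_s$ is seen. A *betting certifier* at level $\delta$ stops when a wealth process first reaches $1/\delta$.

This class contains the plug-in, mixture, hedged and cushion certifiers of Wang (2026). It also contains betting on any doubly robust payoff with a predictably fitted model.

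**Definition 3.2 (Drift).** A *drifting null* is a law of the episode sequence under which each episode's conditional law, given the past, lies in $\mathcal Q_0$. A certifier is *$\delta$-drift-sound* if it stops with probability at most $\delta$ under every drifting null.

By Ville's inequality, betting certifiers at level $\delta$ are $\delta$-drift-sound.

For finite measures, write $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. For laws, $H^2\le\mathrm{KL}$. Put $\operatorname{dist}(p)=\min_{q\in\mathcal Q_0}\mathrm{TV}(p,q)$ and $K^\star(P)=\inf_{q\in\mathcal Q_0}\mathrm{KL}(P\|q)$. The letters $c,C$ denote positive universal constants.

## 4 The price of betting

**Theorem 4.1 (Lower bound).** *Let $\delta\le1/4$, $L=\log(1/\delta)$, $n\ge2300L$ and $D\ge4\log n$. There are a tree with one action step, $W\le2$ and $\log|\mathcal J|\le D$, and a finite class $\mathcal P\subset\mathcal Q$, with the following properties.*

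*(i) Some $\delta$-sound certifier $\tau$ has $\mathbb E_P\tau\le n$ for every $P\in\mathcal P$.*

*(ii) Every $\delta$-drift-sound certifier $\sigma$, and hence every betting certifier at level $\delta$, has*

$$\max_{P\in\mathcal P}\mathbb E_P\sigma\ \ge\ c\,\min\Big\{\frac{n^2}{L},\ \frac{n^{4/3}D^{2/3}}{L^{1/3}}\Big\}.$$

**Theorem 4.2 (Upper bound).** *Fix any logged tree, any $\frac14$-sound certifier $\tau$ and any $\delta\in(0,1)$. There is a betting certifier $\sigma$ at level $\delta$ such that, for every $n\ge2$ and every $P\in\mathcal Q$ with $\mathbb E_P\tau\le n$,*

$$\mathbb E_P\sigma\ \le\ C\,\min\big\{n^2,\ (n\log n)^{4/3}D^{2/3}\big\}\,\log\frac n\delta .$$

For fixed $\delta\le1/4$, the bounds agree in both $n$ and $D$ up to a factor $O(\log^{7/3}n)$. The lower bound covers all drift-sound certifiers and the upper bound is attained by one, so the theorems also determine the price of dropping stationarity.

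**Remark 4.3 (Convexity alone does not give 4/3).** On $k$ points, take the convex null $\{q:\|q\|_2^2\le3/(2k)\}$, and let $P$ be uniform on a random half of the points. Counting collisions separates the two with $O(\sqrt k)$ samples (Goldreich and Ron, 2000). After $t$ samples the predictive law has squared norm at most $4t/k^2+1/k$, so it is itself null for $t\le k/8$. The gap is quadratic although the description length is logarithmic. Theorem 4.2 must therefore use the structure of logged trees.

## 5 Certification without learning

Fix $\delta\le1/4$, a margin $0<\gamma\le1/8$ and an integer $1\le d\le1/\gamma$. Put

$$L=\log(1/\delta),\qquad k=\lceil4L/\gamma\rceil,\qquad I=16k\lceil1/(\gamma d)\rceil .$$

**The tree.** An action is a triple $(i,u,b)$, consisting of a stratum $i\in\{1,\dots,I\}$, a nonzero vector $u\in\mathbb F_2^d$ and a treatment $b\in\{0,1\}$. The logger is uniform, and the target is uniform on actions with $b=1$. The environment returns any $\alpha\in\mathbb F_2^d$. The success indicator is $y=\langle\alpha,u\rangle\in\{0,1\}$, and the reward is the real number $y+\gamma b$. Thus $W=2b$ and

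$$2\,\mathbb E_qX=\gamma+\mathbb E_q[y\mid b=1]-\mathbb E_q[y\mid b=0].\tag{1}$$

**The class.** An environment in $\mathcal P$ has one symmetric matrix $A_i\in\mathbb F_2^{d\times d}$ per stratum and returns $\alpha=A_iu$. Treatment does not affect success, so $\mathbb E_PX=\gamma/2$.

**The pair certifier.** When a stratum appears for the second time, check that its two episodes satisfy $\langle\alpha,u'\rangle=\langle\alpha',u\rangle$. Certify if the first $k$ checks all pass.

**Proposition 5.1 (Pairs beat every bettor).** *The pair certifier $\tau$ is $\delta$-sound, and every $\delta$-drift-sound $\sigma$ satisfies*

$$\max_{P\in\mathcal P}\mathbb E_P\tau\le\frac{100L}{\gamma^{3/2}d^{1/2}},\qquad \max_{P\in\mathcal P}\mathbb E_P\sigma\ge\frac{L}{320\gamma^2}.$$

*Proof sketch.* A null environment must let $b$ affect $\alpha$, so it fails a fraction $\gamma/4$ of the checks. Under a random member of $\mathcal P$, however, $y$ is a fair coin until $u$ falls in the span of the earlier vectors of its stratum. A drifting null can bias these coins by $O(\gamma)$. Appendix B gives the proof and deduces Theorem 4.1. ∎

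For $d=1$ this is the trial of the introduction. Matched pairs need order $\gamma^{-3/2}$ episodes, and betting needs order $\gamma^{-2}$.

For $d=\lfloor1/\gamma\rfloor$ the pair certifier needs $O(L/\gamma)$ episodes. Mixing $P$ with weight $\gamma$ of an environment that returns $y=1-b$ gives a null law, so $K^\star(P)\le-\log(1-\gamma)\le2\gamma$. Every $\delta$-sound certifier has $\mathbb E_P\tau\ge L/K^\star(P)$ (Wang, 2026, Theorem 4.1). Hence $K^\star\asymp\gamma$, and the pair certifier is instance-optimal up to a constant throughout $\mathcal P$. Every bettor needs order $L/(K^\star)^2$ episodes somewhere on $\mathcal P$.

## 6 Achieving the bound

### 6.1 A nondecreasing payoff

Define the superhedging price by $m(j)=-X(j)$ at leaves, $m(h)=\sum_a\mu(a\mid h)m(ha)$ at action nodes, and $m(h)=\max_om(ho)$ at environment nodes. Write $m=m(\mathrm{root})$ and set

$$G(h)=\sum_{go\preceq h}\big[m(g)-m(go)\big],$$

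where the sum is over environment edges. Up to scale, this is Wang's cushion at maximal stake.

The function $G$ is nonnegative and nondecreasing along paths, and every environment node has an outcome that leaves it unchanged. The increments of $m$ over action edges have conditional mean zero, so $\mathbb E_qG=m+\mathbb E_qX$ for $q\in\mathcal Q$. Therefore

$$\mathcal Q_0=\{q\in\mathcal Q:\mathbb E_qG\le m\},\qquad m\ge0.$$

When $m>0$ we rescale $X$ so that $m=1$.

**Lemma 6.1 (Truncation).** *Let $p\in\mathcal Q$.*

*(a) If $\Theta\ge0$ is independent of $j\sim p$ and $\mathbb E\min(G(j),\Theta)\le m$, then $\operatorname{dist}(p)\le\Pr(G(j)>\Theta)$.*

*(b) If $m=1$ and $\operatorname{dist}(p)\ge2a>0$, the bet $Y=(1+aG)/(1+a)$ has $\mathbb E_p\min(\log Y,1)\ge a^2$.*

*(c) Let $m=1$, $k>0$, $0<\eta\le1/4$ and $\zeta=\eta/(4\log(16/\eta))$. If $p(G>k/2)\ge\eta/4$ and $\mathbb E_p\min(G,k)\le1+\zeta k$, then $\operatorname{dist}(p)\le p(G>k)+\eta$.*

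Part (b) gives the quadratic branch of Theorem 4.2. Part (c) repairs a law that narrowly misses the null.

### 6.2 Transferring a perturbation

For a function $w$ and a nonnegative kernel $\Gamma$ on $\mathcal J$, write $(wP)_j=w(j)P_j$ and $(P\Gamma)_{j'}=\sum_jP_j\Gamma(j,j')$.

**Lemma 6.2 (Restart kernel).** *Let $p,q\in\mathcal Q$ with $H^2(p,q)\le\kappa$. There are $w:\mathcal J\to[0,1]$ and a nonnegative kernel $\Gamma$ with row sums $1-w$ such that, writing $q_P=wP+P\Gamma$:*

*(i) $q_P\in\mathcal Q$ for every $P\in\mathcal Q$, and $q_p=q$;*

*(ii) $\mathbb E_p(1-w)^2\le16\kappa$;*

*(iii) for each $\lambda\in(0,1]$ there is $\rho:\mathcal J\to[0,\lambda]$ with $\mathbb E_p\rho^2\le36\kappa$ and $\|p\Gamma-\rho p\|_1\le10\kappa/\lambda$.*

Both lemmas are proved in Appendix C.

### 6.3 From a sound certifier to a test that withstands drift

Let $m=1$ and let $\tau$ be $\frac14$-sound. For an integer $n\ge4$, put

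$$\mathcal P_n=\{P\in\mathcal Q:\mathbb E_P\tau\le n/4\},\qquad \eta=\frac1{100n},\qquad \zeta=\frac{\eta}{4\log(16/\eta)},\qquad \xi=\frac{\zeta}{1000}.$$

A *cell* is a nonempty subset of $\mathcal P_n$ with the following property. For one common $k>0$, all its members satisfy $P(G>k)\le\eta<P(G>k/2)$, and their values $\mathbb E_P\min(G,k)/k$ lie in one interval of length $\xi$.

**Proposition 6.3 (Separation from drifting nulls).** *There is a universal $C_0$ such that, with $N=\lceil C_0\xi^{-4/3}D^{2/3}\rceil$, every cell admits a function $\varphi:\mathcal J^{2N}\to[0,1]$ satisfying*

$$\mathbb E_{P^{\otimes2N}}\varphi\ \ge\ \mathbb E_{\mathbb Q}\varphi+\tfrac18$$

*for every $P$ in the cell and every drifting null $\mathbb Q$.*

*Proof sketch.* Otherwise some prior on the cell has a predictive law $p$ close to a null law $q$. Apply the restart kernel of $(p,q)$ to a posterior draw $P$. By Lemma 6.1(c), the result $q_P$ is usually almost null, so $\tau$ rarely certifies it. By the count in the introduction, $\tau$ usually does certify it. The full proof is in Appendix D. ∎

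Appendix E converts these tests into bets and proves Theorem 4.2.

## 7 Conclusion

At a fixed confidence level, a log can certify an improvement long before it supports a profitable bet. The worst-case delay is from $n$ episodes to $\min\{n^2,n^{4/3}D^{2/3}\}$, and this is also the price of validity under drift.

We have not determined the logarithmic factors, including the sharp joint dependence on $\delta$. The bettor for the $4/3$ branch comes from a minimax argument, and we do not claim that it is computationally efficient.

## Appendix A. Overview of the appendix

Appendix B proves the lower bound. Appendix C proves the two lemmas on logged trees, Appendix D proves Proposition 6.3, and Appendix E completes the upper bound.

## Appendix B. Proofs of Proposition 5.1 and Theorem 4.1 (lower bound)

**Proof overview.** Steps 1–3 analyse the pair certifier. Steps 4–5 build a drifting null close to a mixture over $\mathcal P$. Step 6 chooses the parameters.

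**Step 1: null environments fail checks.** Fix $q\in\mathcal Q_0$. Let $f_i$ be the probability that two independent episodes from stratum $i$ fail the check.

Draw $u$ uniformly, and draw conditionally independent outcomes $\alpha^0,\alpha^1$ for the actions $(i,u,0)$ and $(i,u,1)$. Independently draw another episode $(u',\alpha')$ from that stratum. If $\langle\alpha^0,u'\rangle\ne\langle\alpha^1,u'\rangle$, then one of $\alpha^0,\alpha^1$ fails the check against this episode. A nonzero linear form equals 1 on at least half of the nonzero vectors. Hence

$$2f_i\ \ge\ \tfrac12\Pr(\alpha^0\ne\alpha^1)\ \ge\ \tfrac12\big(\mathbb E_q[y\mid i,b=0]-\mathbb E_q[y\mid i,b=1]\big).$$

By (1), the average of the $f_i$ is at least $\gamma/4$.

**Step 2: soundness.** By symmetry, the first $k$ strata to appear twice form a uniformly random $k$-subset $U$. Given the sequence of strata, their checks are independent. Maclaurin's inequality gives

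$$q^{\otimes\infty}(\tau<\infty)=\mathbb E\prod_{i\in U}(1-f_i)\le(1-\gamma/4)^k\le\delta .$$

**Step 3: speed.** Under $P\in\mathcal P$ every check passes, because the matrices are symmetric. Let $v=\lceil\sqrt{kI}\rceil$, so that $4k\le v\le I/2$. Seeing $v$ distinct strata takes at most $2v$ episodes in expectation. From then until stopping, at least $v-k\ge3v/4$ strata have appeared exactly once. Each further check therefore takes at most $4I/(3v)$ expected episodes, and

$$\mathbb E_P\tau\le2v+\frac{4kI}{3v}\le4\sqrt{kI}\le\frac{100L}{\gamma^{3/2}d^{1/2}}.$$

The last step uses $k\le4.1L/\gamma$ and $I\le32k/(\gamma d)$.

**Step 4: success is unpredictable.** Draw the $A_i$ independently and uniformly from the symmetric matrices. Let $\mathbb P$ be the resulting law of the log, and let $p_t=\mathbb P(j_{t+1}\in\cdot\mid S_t)$.

Call $(i,u,b)$ *fresh* if $u$ is outside the span of the vectors already logged in stratum $i$. For a fresh action, choose $z$ orthogonal to that span with $\langle z,u\rangle=1$. The map $A_i\mapsto A_i+zz^\top$ preserves the posterior and flips $y$. Thus, given a fresh action, $y$ is a fair coin under $p_t$.

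If $t\le Id/2$, at most half of the strata have full span. In each other stratum at least half of the actions are fresh. So $p_t(\text{fresh})\ge1/4$.

**Step 5: a drifting null.** Let $T=\lceil L/(160\gamma^2)\rceil-1\le Id/2$. For $t<T$ define

$$q_t=p_t\cdot\big[1-4\gamma(2b-1)(2y-1)\mathbf 1_{\text{fresh}}\big].$$

By Step 4 this law keeps the action distribution, and

$$\mathbb E_{q_t}X=\gamma/2-2\gamma\,p_t(\text{fresh})\le0,\qquad \mathrm{KL}(p_t\|q_t)\le-\tfrac12\log(1-16\gamma^2)\le16\gamma^2 .$$

Continue with any null law after time $T$. This defines a drifting null $\mathbb Q$. By the chain rule, the divergence from $\mathbb P$ to $\mathbb Q$ on $S_T$ is less than $L/10$.

Suppose $\mathbb P(\sigma\le T)\ge1/2$. Since $\mathbb Q(\sigma\le T)\le\delta\le1/4$, data processing would bound the same divergence below by

$$\tfrac12\log\frac1{4\delta(1-\delta)}\ge\frac L{10}.$$

Hence $\mathbb P(\sigma>T)>1/2$, and $\mathbb E_{\mathbb P}\sigma\ge(T+1)/2\ge L/(320\gamma^2)$. This proves Proposition 5.1.

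**Step 6: parameters.** Given $n$ and $D$, put

$$x=\frac n{100L}\ge23,\qquad d=\lfloor\min(x,D/3)\rfloor,\qquad \gamma=(x^2d)^{-1/3}.$$

Then $\gamma\le1/8$ and $1\le d\le1/\gamma$. The two bounds of Proposition 5.1 become $n$ and $Lx^{4/3}d^{2/3}/320$, and $d\ge\frac12\min(x,D/3)$. Finally, $2I\le263Lx^{4/3}\le n^2$, so

$$\log|\mathcal J|\le\log(2I)+d\log4\le2\log n+D/2\le D.$$

This proves Theorem 4.1. ∎

## Appendix C. Proofs of Lemmas 6.1 and 6.2 (logged trees)

### C.1 Truncation

**Part (a).** Follow the environment of $p$ until it draws an outcome that would take $G$ above $\Theta$. Discard that outcome, and from that node on choose outcomes that leave $G$ unchanged. Actions are still drawn from $\mu$, so the new episode $j'$ has a law in $\mathcal Q$.

Couple $j'$ with the unmodified episode $j$. Then $G(j')\le\min(G(j),\Theta)$, so the new law is null. Moreover, $j'=j$ whenever $G(j)\le\Theta$.

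**Part (b).** Put $v=\mathbb E_p(1-e^{-aG})/a$ and suppose $v<1+a$. Let $\Theta$ be exponential with rate $a$ with probability $1/(1+a)$, and zero otherwise. Then

$$\mathbb E\min(G,\Theta)=\frac v{1+a}<1,\qquad \Pr(G>\Theta)\le\frac{a+av}{1+a}<2a.$$

This contradicts (a), so $v\ge1+a$. Since $1-e^{-x}\le\min(\log(1+x),1)$ for $x\ge0$, we obtain

$$\mathbb E_p\min(\log Y,1)\ge av-\log(1+a)\ge a^2.$$

**Part (c).** Let $\beta(x)=\int_x^kp(G>u)\,du$. Then $\beta(0)\le k$ and $\beta(k/4)\ge k\eta/16$, so

$$\int_0^{k/4}\frac{p(G>x)}{\beta(x)}\,dx=\log\frac{\beta(0)}{\beta(k/4)}\le\log\frac{16}\eta .$$

Some $x\in[0,k/4]$ therefore has $p(G>x)\le\eta\beta(x)/(\zeta k)$.

Put $\theta=\zeta k/\beta(x)$, which is at most 1 because $\zeta\le\eta/16$. Let $\Theta=x$ with probability $\theta$, and $\Theta=k$ otherwise. Then

$$\mathbb E\min(G,\Theta)=\mathbb E_p\min(G,k)-\theta\beta(x)\le1,\qquad \Pr(G>\Theta)\le p(G>k)+\eta.$$

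Apply (a). ∎

### C.2 The restart kernel

**Proof overview.** We abandon an episode when its likelihood ratio first falls below a uniform threshold. We then complete it using the mass of $q$ that is still unaccounted for.

**Step 1: construction.** Let $\ell(h)=q(h)/p(h)$, with $\ell(h)=\infty$ when $p(h)=0$. Define

$$w(h)=\min_{g\preceq h}\ell(g)\le1,\qquad r(h)=q(h)-w(h)p(h)\ge0 .$$

Since $p,q\in\mathcal Q$, action nodes satisfy $w(ha)=w(h)$ and $r(ha)=\mu(a\mid h)r(h)$. At environment nodes put $e(o\mid h)=r(ho)/\sum_{o'}r(ho')$, with an arbitrary law if the denominator vanishes.

Given a leaf $j$, draw $U$ uniformly from $[0,1]$. If $U\le w(j)$, keep $j$. Otherwise, the first edge of $j$ on which $w$ falls below $U$ leaves an environment node $h$. Restart at $h$, and finish the episode using $e$ and $\mu$. Let $\Gamma(j,j')$ be the probability of restarting and ending at $j'$.

**Step 2: proof of (i).** For input law $P$, let $r_P(h)$ be the probability that the output reaches $h$ after a restart at a strict ancestor. Then $q_P(h)=w(h)P(h)+r_P(h)$, with $r_P(\mathrm{root})=0$ and

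$$r_P(ha)=\mu(a\mid h)r_P(h),$$

$$r_P(ho)=e(o\mid h)\Big[r_P(h)+\sum_{o'}P(ho')\big(w(h)-w(ho')\big)\Big].$$

The first equation shows that $q_P\in\mathcal Q$. For $P=p$, the function $r$ solves the same recursion, because

$$\sum_or(ho)=r(h)+\sum_op(ho)\big(w(h)-w(ho)\big).$$

Hence $r_p=r$ and $q_p=q$.

**Step 3: proof of (ii).** This is Doob's maximal argument. For $x\in(0,1)$, the set $A_x=\{j:1-w(j)>x\}$ is a disjoint union of subtrees whose roots have $\ell<1-x$. Hence

$$x\,p(A_x)\le p(A_x)-q(A_x)\le\mathbb E_p[(1-\ell)_+\mathbf 1_{A_x}].$$

Integrating over $x$ gives $\mathbb E_p(1-w)^2\le2\mathbb E_p[(1-\ell)_+(1-w)]$. By Cauchy–Schwarz and $(1-\ell)_+\le2|1-\sqrt\ell|$,

$$\mathbb E_p(1-w)^2\le4\mathbb E_p(1-\ell)_+^2\le16\kappa.$$

**Step 4: proof of (iii).** On the support of $p$, put $u=2|\sqrt\ell-1|+1-w$ and $\rho=\min(r/p,u,\lambda)$. Set both to zero elsewhere. Then $\|u\|_{L^2(p)}\le6\sqrt\kappa$, and on every leaf

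$$p\Gamma=r\le up+(\sqrt q-\sqrt p)^2.$$

It follows that $0\le r-\rho p\le(u-\lambda)_+p+(\sqrt q-\sqrt p)^2$. Since $(u-\lambda)_+\le u^2/(4\lambda)$, the total mass is at most $9\kappa/\lambda+\kappa\le10\kappa/\lambda$. ∎

## Appendix D. Proof of Proposition 6.3 (separation from drifting nulls)

**Proof overview.** Assume that the test does not exist. Steps 1–4 find a history with a suitable posterior. Steps 5 and 6 give incompatible bounds on the probability that $\tau$ certifies the restarted law.

**Poisson samples.** For a finite measure $r$ on $\mathcal J$, let $\mathrm{Poi}(r)$ be the law of a multiset with independent Poisson counts of means $r_j$. Let $\phi(z)$ be the probability that $\tau$ stops while reading the multiset $z$ in uniformly random order. Put

$$F(r)=\mathbb E_{z\sim\mathrm{Poi}(nr)}\phi(z).$$

If $Z$ is an independent Poisson variable of mean $n$, then $\Pr(\tau>Z)\le\mathbb E\tau\cdot\mathbb E(Z+1)^{-1}\le\mathbb E\tau/n$. Together with soundness, this gives

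$$F\le\tfrac14\ \text{ on }\mathcal Q_0,\qquad F\ge\tfrac34\ \text{ on }\mathcal P_n.\tag{2}$$

We will also use

$$\mathrm{TV}\big(\mathrm{Poi}(nr),\mathrm{Poi}(nr')\big)\le\min\{n\|r-r'\|_1,\ \sqrt n\,H(r,r')\}.\tag{3}$$

The first bound follows by coupling through $\min(r,r')$. The second holds because the Hellinger affinity of the two laws is $e^{-nH^2/2}$.

**Parameters.** Set

$$\kappa=60/N,\qquad \lambda=\kappa/\xi,\qquad \omega=\kappa\xi^{-2}\sqrt{D/N}.$$

We have $n\xi<10^{-6}$. By the choice of $N$, each of

$$n\kappa,\qquad\lambda,\qquad\omega,\qquad n^2D/N^{3/2}\tag{4}$$

tends to zero as $C_0\to\infty$, uniformly in $n$ and $D$. We take $C_0$ large enough for the finitely many numerical requirements below, including $\lambda\le1$.

**Step 1: minimax.** The drifting nulls on $\mathcal J^{2N}$ form a convex set. If $\varphi$ does not exist, the minimax theorem on the cube $[0,1]^{\mathcal J^{2N}}$ gives a finitely supported prior on the cell and a drifting null $\mathbb Q$ with

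$$\mathrm{TV}(\mathbb P,\mathbb Q)<1/8\quad\text{on }S_{2N}.$$

Here $\mathbb P$ draws $P$ from the prior and then draws an i.i.d. log from $P$.

Let $p_t\in\mathcal Q$ and $q_t\in\mathcal Q_0$ be the conditional laws of $j_{t+1}$ given $S_t$ under $\mathbb P$ and $\mathbb Q$. Choose $q_t\in\mathcal Q_0$ arbitrarily after histories of zero $\mathbb Q$-probability. Let $T$ be independent and uniform on $\{N,\dots,2N-1\}$.

**Step 2: the predictive law is almost null.** Put $h_t=H^2(p_t,q_t)$ and $\Lambda=\mathbb Q(S_{2N})/\mathbb P(S_{2N})$. Since $\mathbb E_{p_t}\sqrt{q_t/p_t}=1-h_t/2\le e^{-h_t/2}$,

$$\mathbb E_{\mathbb P}\Big[\sqrt\Lambda\,\exp\Big(\tfrac12\sum_{t<2N}h_t\Big)\Big]\le1 .$$

Also $\mathbb P(\Lambda\le\frac14)\le\frac43\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac16$. Thus $\mathbb P(\sum_th_t>6)\le\frac16+2e^{-3}$. When the sum is at most 6, at most $N/10$ of its terms exceed $\kappa$. With probability greater than $0.6$, therefore,

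$$H^2(p_T,q_T)\le\kappa.\tag{5}$$

**Step 3: short continuations are almost independent.** Let $\iota_i(t)$ be the divergence from the conditional law of the next $i$ episodes, given $S_t$, to $p_t^{\otimes i}$. Let $a_t\in[0,D]$ be the conditional Shannon entropy of $j_{t+1}$ given $S_t$. Exchangeability and the chain rule give

$$\mathbb E\,\iota_i(t)=\sum_{l=0}^{i-1}(a_t-a_{t+l}).$$

Summing over $t$ telescopes, so $\mathbb E\,\iota_i(T)\le i(i-1)D/(2N)$. Apply this with $i=2$, and with $i$ Poisson of mean $n\lambda$. By Markov's and Pinsker's inequalities, with probability at least $0.8$ both of the following hold:

$$\iota_2(T)\le10D/N,\tag{6}$$

$$\mathrm{TV}\Big(\mathbb E\big[\mathrm{Poi}(n\lambda P)\mid S_T\big],\ \mathrm{Poi}(n\lambda p_T)\Big)\le2n\lambda\sqrt{D/N}=2n\xi\omega.\tag{7}$$

**Step 4: learning the response to insertions.** For a multiset $z$, define

$$\Phi_P(z)=\mathbb E_{z'\sim\mathrm{Poi}(nP)}\phi(z'+z).$$

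Take $B=\lfloor N/(100n)\rfloor$ disjoint batches of $100n$ episodes from $S_N$. Let $\widehat\Phi(z)$ be the average over batches of

$$\sum_{i=0}^{100n}e^{-n}\frac{n^i}{i!}\,\phi\big(\text{first }i\text{ episodes of the batch}+z\big).$$

This quantity lies in $[0,1]$. Given $P$, its mean is within $0.01$ of $\Phi_P(z)$.

Put $s=600n\sqrt\kappa$. There are at most $(|\mathcal J|+1)^s\le e^{2sD}$ multisets of size at most $s$. By Hoeffding's inequality, the event

$$\max_{|z|\le s}|\widehat\Phi(z)-\Phi_P(z)|\le0.02\tag{8}$$

fails with probability at most $2\exp(2sD-B/5000)$. By (4), we have $B\to\infty$ and $sD/B=O(n^2D/N^{3/2})\to0$ as $C_0\to\infty$. We may therefore assume that the failure probability is at most $10^{-3}$. Then, with probability at least $0.9$, event (8) has posterior probability at least $0.99$ given $S_T$.

The exceptional probabilities in Steps 2–4 sum to less than one. Fix a time $T$ and a history $S_T$ outside all the exceptional events. Write $\mathbf E$ for expectation over $P$ under the resulting posterior, and put

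$$p=p_T=\mathbf EP,\qquad q=q_T,\qquad \widehat F(r)=\mathbb E_{z\sim\mathrm{Poi}(nr)}\widehat\Phi(z).$$

The function $\widehat F$ is now fixed and does not depend on $P$.

Poisson superposition gives $F(P+r)=\mathbb E_{z\sim\mathrm{Poi}(nr)}\Phi_P(z)$. Combining (8) with Markov's inequality for $|z|$, any family of measures $r^P$ satisfies

$$\mathbf E\|r^P\|_1\le6\sqrt\kappa\quad\Longrightarrow\quad \mathbf E\big|F(P+r^P)-\widehat F(r^P)\big|\le0.04.\tag{9}$$

**Step 5: the restarted law is usually certified.** By (5), Lemma 6.2 applies to $p,q$ and $\lambda$. Let $w,\Gamma,\rho$ and $q_P$ be as in that lemma. Obtain $\Gamma'$ from $\Gamma$ by scaling each row whose sum exceeds $\lambda$ down to sum $\lambda$. Then

$$\mathbf E\|P\Gamma-P\Gamma'\|_1=\mathbb E_p(1-w-\lambda)_+\le4\kappa/\lambda=4\xi,\qquad \|p\Gamma'-\rho p\|_1\le14\xi.\tag{10}$$

Also $\mathbf E\|\rho P\|_1\le6\sqrt\kappa$ and $\mathbf E\|P\Gamma'\|_1\le4\sqrt\kappa$.

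Starting from $\mathbf EF(P)$, each quantity in the following table differs from the preceding one by at most the stated error.

| Quantity | Error | Reason |
|---|---|---|
| $\mathbf EF(P+\rho P)$ | $6\sqrt{n\kappa}$ | (3) and $H^2\le\mathbb E_P\rho^2$ |
| $\mathbf E\widehat F(\rho P)$ | $0.04$ | (9) |
| $\widehat F(\rho p)$ | $2n\xi\omega$ | (7) |
| $\widehat F(p\Gamma')$ | $14n\xi$ | (3) and (10) |
| $\mathbf E\widehat F(P\Gamma')$ | $2n\xi\omega$ | (7) |
| $\mathbf EF(P+P\Gamma')$ | $0.04$ | (9) |
| $\mathbf EF(wP+P\Gamma')$ | $4\sqrt{n\kappa}$ | (3) and $H^2\le\mathbb E_P(1-w)^2$ |
| $\mathbf EF(q_P)$ | $4n\xi$ | (3) and (10) |

The two Hellinger rows also use Jensen's inequality and $\mathbf EP=p$.

The two uses of (7) are data processing. Keeping each point $j$ with probability $\rho(j)/\lambda$ maps $\mathrm{Poi}(n\lambda P)$ to $\mathrm{Poi}(n\rho P)$. Moving or deleting each point according to the substochastic kernel $\Gamma'/\lambda$ maps it to $\mathrm{Poi}(nP\Gamma')$. Neither operation depends on $P$.

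By (2) and (4),

$$\mathbf EF(q_P)\ \ge\ 0.75-0.08-10\sqrt{n\kappa}-18n\xi-4n\xi\omega\ \ge\ 0.6.\tag{11}$$

**Step 6: the restarted law is usually almost null.** Let $k$ be the scale of the cell. Define

$$g=\min(G,k)/k\in[0,1],\qquad f=\Gamma g-(1-w)g.$$

Then $|f|\le1-w$ and $\mathbb E_{q_P}g=\mathbb E_Pg+\mathbb E_Pf$. Since $q_p=q$ is null, $\mathbb E_pg+\mathbb E_pf\le1/k$. The definition of a cell gives $|\mathbb E_Pg-\mathbb E_pg|\le\xi$. Hence

$$\mathbb E_{q_P}g-1/k\ \le\ \xi+|\mathbb E_Pf-\mathbb E_pf|.\tag{12}$$

Let $f'$ be $f$ clipped to $[-\lambda,\lambda]$. By (10), $\mathbb E_p|f-f'|\le4\xi$.

For any laws $\nu,\nu'$ and any function $\psi$, the identity $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$ gives

$$|\mathbb E_{\nu'}\psi-\mathbb E_\nu\psi|\le2H(\nu,\nu')\|\psi\|_{L^2(\nu)}+H^2(\nu,\nu')\|\psi\|_\infty .$$

Take $\nu=p\otimes p$, $\nu'=\mathbf E[P\otimes P]$ and $\psi=f'\otimes f'$. By (6) and (4),

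$$\mathbf E(\mathbb E_Pf'-\mathbb E_pf')^2\le32\kappa\sqrt{10D/N}+10\lambda^2D/N=(32\sqrt{10}\,\omega+10\omega^2)\xi^2\le\xi^2 .$$

The right side of (12) thus has posterior mean at most $\xi+8\xi+\xi=\zeta/100$. With posterior probability at least $0.99$,

$$\mathbb E_{q_P}\min(G,k)\le1+\zeta k.\tag{13}$$

Next, $q_P\ge wP$ gives $q_P(G>k/2)\ge\frac12\big[\eta-P(w<\frac12)\big]$. Lemma 6.2(ii) gives $\mathbf EP(w<\frac12)\le64\kappa$. Except with posterior probability $128\kappa/\eta\le0.01$, therefore,

$$q_P(G>k/2)\ge\eta/4.\tag{14}$$

When (13) and (14) hold, Lemma 6.1(c), together with (2) and (3), gives

$$F(q_P)\le\tfrac14+2n\operatorname{dist}(q_P)\le\tfrac14+2n\big[q_P(G>k)+\eta\big].$$

Finally, $\mathbf Eq_P=q$ and $q\le2p+2(\sqrt q-\sqrt p)^2$, so $\mathbf Eq_P(G>k)\le2\eta+2\kappa$. We conclude that

$$\mathbf EF(q_P)\le0.25+0.02+2n(3\eta+2\kappa)=0.33+4n\kappa\le0.4.$$

This contradicts (11). ∎

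## Appendix E. Proof of Theorem 4.2 (upper bound)

**Proof overview.** We cover $\mathcal P_n$ by polynomially many classes, turn the test for each class into a wealth process, and average. After changing $C$, it suffices to prove the bound for $n\in\{4,8,16,\dots\}$ and $P\in\mathcal P_n$.

**Step 1: distance from the null.** Inequalities (2) and (3) do not use the value of $m$. They give

$$\operatorname{dist}(P)\ge\frac1{4n}\qquad(P\in\mathcal P_n).\tag{15}$$

If $m=0$, then $G=0$ almost surely under every null law, so $Y=1+\mathbf 1\{G>0\}/\delta$ is a bet. Lemma 6.1(a) with $\Theta=0$ gives $P(G>0)\ge1/(4n)$. Repeating this bet certifies in at most $4n$ expected episodes. From now on, $m=1$.

**Step 2: covering $\mathcal P_n$.** For $P\in\mathcal P_n$, let $k$ be the least of $1,2,4,\dots$ with $P(G>k)\le\eta$. We cannot have $k=1$, since Lemma 6.1(a) with $\Theta=1$ would contradict (15). Hence $P(G>k/2)>\eta$.

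The laws with $k\le1600n$ are covered by $O(\xi^{-1}\log n)=O(n^2)$ cells. Each cell has a test from Proposition 6.3.

The remaining laws have $P(G>800n)>\eta$. For them, let $\varphi$ indicate that one of the first $100n\le2N$ episodes has $G>800n$. Its power is at least $1-1/e$. Under a drifting null, its mean is at most $1/8$ by the conditional Markov inequality. So this class also has a test with gap at least $1/8$.

**Step 3: from tests to bets.** Given one of these tests, let $\alpha$ be its largest mean under a drifting null, and put $V_{2N}=1+(\varphi-\alpha)/16$. Define backwards

$$V_t(S_t)=\max_{q\in\mathcal Q_0}\sum_jq_jV_{t+1}(S_t,j).$$

Each ratio $V_{t+1}(S_t,\cdot)/V_t(S_t)$ is a bet. The maximizers form a drifting null, so $V_0\le1$. These bets therefore multiply wealth by at least $V_{2N}$ over a block of $2N$ episodes.

Repeat the strategy on consecutive blocks. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/16$, every $P$ in the class satisfies

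$$\mathbb E_P\log V_{2N}\ge\tfrac1{128}-\tfrac1{256}=\tfrac1{256}.$$

For each $n$, add one more strategy, which repeats the bet of Lemma 6.1(b) with $a=1/(8n)$. By (15), its log-increments, capped at 1, have mean at least $1/(64n^2)$ on $\mathcal P_n$.

**Step 4: averaging.** There are $O(n^2)$ strategies at each dyadic scale $n$. Give each of them initial capital $cn^{-3}$, with $c$ small enough that the total is at most one, and hold the rest in cash.

The total is a wealth process. Its next factor is a predictable weighted average of bets, all bounded by $\max(2,\max G)$. Let $\sigma$ be its betting certifier. Then $\sigma$ stops no later than the first time a strategy at scale $n$ has multiplied its capital by $e^A$, where $A=\log(n^3/(c\delta))$.

By Wald's identity, a random walk with bounded i.i.d. increments, each at most 1 and of mean at least $v>0$, reaches $A$ within $(A+1)/v$ expected steps. Applying this to both strategies of Step 3 gives, for every $P\in\mathcal P_n$,

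$$\mathbb E_P\sigma\le(A+1)\min\{64n^2,\ 512N\}.$$

Since $N=O\big((n\log n)^{4/3}D^{2/3}\big)$ and $A+1=O(\log(n/\delta))$, the theorem follows. ∎
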